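# Finite-sample valid and semiparametrically efficient inference based on time shifts in independent component models

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the independent component model $X_t=\Lambda Z_t+\mu$ and a smooth function $\kappa(\Lambda)$ of the mixing matrix, such as an entry, a column or a block of its normalized version. We construct a confidence zone for $\kappa(\Lambda)$ with two properties. First, its coverage is at least $1-\alpha$ at every sample size, provided only that the sources are independent and that all but one of them are stationary. No moment, density, symmetry, mixing or non-Gaussianity condition is needed. Second, at every identifiable source law satisfying mild regularity conditions, it coincides asymptotically with the efficient Wald ellipsoid of a statistician who knows that law. In particular, every linear hypothesis on the normalized mixing matrix admits a test that has level $\alpha$ in finite samples and attains the semiparametric power bound. The construction exploits invariance under relative time shifts of the sources, and lets the data decide how much of the level is spent on nuisance parameters.

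## 1. Introduction

Independent component (IC) models describe a $p$-variate signal as an unknown linear mixture

$$X_t=\Lambda Z_t+\mu \tag{1.1}$$

of $p\ge2$ unobserved, mutually independent sources. The order, signs and scales of the sources cannot be recovered. Inference therefore bears on functions $\kappa(\Lambda)$ that ignore them, typically entries of a normalized version $L$ of $\Lambda$.

One would like such inference to be valid whatever the source laws are, and also efficient. For i.i.d. symmetric sources, Ilmonen and Paindaveine [17] combined these aims through the invariance argument of Hallin and Werker [13]. Their signed-rank procedures are efficient at a chosen density and remain valid at others. Hallin and Mehta [12] removed the symmetry assumption. Chen and Bickel [7] had earlier obtained an efficient estimator by estimating the source scores.

Invariance, however, yields a finite-sample guarantee only when the null hypothesis specifies all of $L$. As pointed out in [17], applications call for composite hypotheses: an entry vanishes, a column has a given value, or $L$ is block-diagonal. That paper proposes a plug-in test for these hypotheses and leaves its study open, and it derives confidence zones from asymptotic normality. Validity is then a limit statement about one fixed law. This matters for two reasons. The mixing matrix is unidentified when two i.i.d. sources are Gaussian, and Wald-type procedures are unreliable near such points [10, 15, 19]. Moreover, the signals to which the model is applied are usually serially dependent, so their ranks are not distribution-free.

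We show that a finite-sample guarantee is available for all these hypotheses, under arbitrary stationary serial dependence, at no first-order cost. For any smooth $\kappa$, we construct a zone $\mathcal C_n$ such that

$$\inf_{\Lambda,\mu,G}\ \mathrm P_{\Lambda,\mu,G}\,[\kappa(\Lambda)\in\mathcal C_n]\ge1-\alpha\qquad\text{for every }n,$$

where $G$ ranges over all laws of independent sources of which at most one is nonstationary. At every regular identifiable $G$, the same zone is asymptotically the efficient Wald ellipsoid. To the best of our knowledge, no procedure with both properties was known for a single entry of $L$, even for i.i.d. sources.

The closest earlier work is of three kinds.

- **Identification-robust tests.** Lee and Mesters [19] and Hoesch, Lee and Mesters [15] use semiparametric score tests, and Drautzburg and Wright [9] invert independence tests. Their guarantees are asymptotic. The weakly identified parameters are fixed under the null, and functions of them are handled by projection or Bonferroni bounds.
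- **Time-shift tests.** Harris [14] and Yuan and Shou [24] test independence of two series in finite samples by shifting one of them. These tests give up a factor of two in the level and involve no unknown mixing matrix. Our counting argument adapts that of [14]; see also [4].
- **Two-step projection.** Berger and Boos [3] and Chaudhuri and Zivot [5] spend a preassigned part of the level on a preliminary zone for the nuisance parameter. The cost vanishes only if that part tends to zero slowly enough. How slowly depends on convergence rates, which our assumptions do not provide.

Our main device removes the need for such rates. For each candidate mixing matrix, the shifted data show by how much a nominal $p$-value is miscalibrated. We spend that amount of the level on two omnibus tests. A candidate is then either well calibrated, or far enough from the truth to be excluded by one of these tests.

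Section 2 describes the model, the efficiency bound and the invariance structure. Section 3 contains the construction and the main results. Section 4 supplies the estimator on which the nominal $p$-value is based, and Section 5 discusses limitations. Technical results are in Appendix A and proofs in Appendix B.

## 2. The model, the LAN property and invariance arguments

### 2.1. The model

For a trajectory $z=(z_t)_{t\in\mathbb Z}$ in $\mathbb R^p$, write $z^r=(z_{tr})_{t}$ for its $r$th component and $(\tau^kz)_t=z_{t+k}$. Matrices act on trajectories time by time. For a function of a scalar trajectory, $\partial_t$ is the derivative in the coordinate at time $t$. Euclidean norms are denoted by $|\cdot|$ and $L^2$ norms by $\|\cdot\|_2$.

Let $\mathcal G$ be the collection of laws of $Z$ under which $Z^1,\dots,Z^p$ are independent and at least $p-1$ of them are strictly stationary. Validity will hold over all of $\mathcal G$. Efficiency will hold on the subclass $\mathcal G_{\rm reg}$ defined as follows.

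**Assumption (A).**

(A1) Each $Z^r$ is stationary and weakly mixing.

(A2) Each $Z^r$ has mean zero, a finite moment of order $2+\delta$ for some $\delta\in(0,1]$, and a bounded spectral density $S_r$.

(A3) For each $r$, there is a square-integrable score $\varphi_r(Z^r)$ such that $\mathrm E[\varphi_r(Z^r)F(Z^r)]=\mathrm E[\partial_0F(Z^r)]$ for all compactly supported $C^1$ functions $F$ of finitely many coordinates.

(A4) No two sources are Gaussian processes with proportional spectral densities.

Spectral densities and their integrals refer to the uniform probability on the circle. We put $c_r(k)=\mathrm E[Z_{0r}Z_{kr}]$ and $\varphi_{tr}=\varphi_r(\tau^tZ^r)$.

Weak mixing means that $k^{-1}\sum_{t=1}^k|\mathrm{Cov}(F_1(Z^r),F_2(\tau^tZ^r))|\to0$ for all square-integrable $F_1,F_2$. It involves no rate. Condition (A3) expresses finite Fisher information for location, and (A4) is the usual identifiability condition [1].

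The following sources satisfy (A1)–(A3).

- Centered i.i.d. variables $\varepsilon_t$ with $2+\delta$ moments and a density $g$ of finite Fisher information. The score is $\varphi_g=-g'/g$.
- Absolutely summable linear filters of such variables, with nowhere vanishing transfer function.
- Centered stationary Gaussian processes with $S_r$ bounded and $1/S_r$ integrable.
- Processes $\eta_t+v_t\varepsilon_t$, where $(\eta,v)$ is stationary, weakly mixing and independent of $\varepsilon$, $\eta$ satisfies (A2), and $\mathrm E[|v_0|^{2+\delta}+v_0^{-2}]<\infty$. The score is the conditional expectation of $\varphi_g(\varepsilon_0)/v_0$ given the process.

A *monomial* matrix is the product of a permutation matrix and an invertible diagonal one. Let $\mathcal M$ be an open set of invertible $p\times p$ matrices that is stable under right multiplication by monomial matrices. The parameter of interest is a $C^1$ map $\kappa:\mathcal M\to\mathbb R^q$ with $\kappa(\Lambda Q)=\kappa(\Lambda)$ for all monomial $Q$.

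We identify $\mathbb R^{p(p-1)}$ with the matrices having zero diagonal, and write $\operatorname{odiag}M$ for the off-diagonal part of $M$. Then

$$\kappa(\Lambda(I_p+M))=\kappa(\Lambda)+\dot\kappa(\Lambda)\operatorname{odiag}M+o(|M|) \tag{2.1}$$

for a $q\times p(p-1)$ matrix $\dot\kappa=\dot\kappa(\Lambda)$, which we assume to have rank $q$. Every linear hypothesis on $L$ considered in [17] has the form $\kappa(\Lambda)=\theta_0$ for such a map.

We observe (1.1) at $n$ consecutive times. Fix integers $N=N_n\to\infty$ with $N=o(n)$, and let $K=\lceil\log n\rceil$ and $m=n-2K-2pN$. We label the observation times $\mathcal O$ and a central stretch $\mathcal T$ as

$$\mathcal O=\{1-K-pN,\dots,m+K+pN\},\qquad \mathcal T=\{1-K,\dots,m+K\}.$$

Finally, $\langle u_t\rangle=m^{-1}\sum_{t=1}^mu_t$ and $\operatorname{cov}(u_t,v_t)=\langle u_tv_t\rangle-\langle u_t\rangle\langle v_t\rangle$.

### 2.2. The LAN property

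For $G\in\mathcal G_{\rm reg}$, the process $(\varphi_{tr})_t$ has a spectral density $S_r^\varphi$ (Lemma A.1). For $r\ne s$, define

$$\Delta_{rs}(Z)=\frac1{\sqrt m}\sum_{t=1}^m\varphi_{tr}Z_{ts},\qquad \gamma_{rs}=\int S_r^\varphi S_s,\qquad(\Gamma h)_{rs}=\gamma_{rs}h_{rs}+h_{sr}.$$

Let $e_1,\dots,e_p$ be the canonical basis, and let $A_n(h)=\prod_{r\neq s}(I_p+n^{-1/2}h_{rs}e_re_s')$, with the factors in a fixed order. Write $\mathrm P^{(n)}_h$ for the law of the observations under $(\Lambda A_n(h),\mu,G)$. This family is locally asymptotically normal (LAN).

**Proposition 2.1.** *Let $G\in\mathcal G_{\rm reg}$. Then $\Gamma$ is positive definite and $\Delta(Z)$ converges in law to $\mathcal N(0,\Gamma)$. For every bounded sequence $h_n$, under $\mathrm P_{\Lambda,\mu,G}$,*

$$\log\big(d\mathrm P^{(n)}_{h_n}/d\mathrm P^{(n)}_0\big)=h_n'\Delta(Z)-\tfrac12h_n'\Gamma h_n+o_{\rm P}(1).$$

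In this submodel, in which $G$ and $\mu$ are known, the efficiency bound for $\kappa$ is

$$\Sigma=\dot\kappa\,\Gamma^{-1}\dot\kappa'.$$

The block form of $\Gamma$ is familiar from Cramér–Rao computations [1]. For i.i.d. sources, $\gamma_{rs}=\mathcal I_{g_r}\sigma^2_{g_s}$, and $\Gamma$ is the efficient information matrix of [17] in the coordinates $h=\operatorname{odiag}(L^{-1}\,dL)$.

### 2.3. Invariance arguments

Serial dependence destroys the exchangeability on which ranks rely, but another invariance remains. Define the relative shifts

$$(\sigma_jz)_{tr}=z_{t+j(r-1),\,r},\qquad j\in\mathbb Z.$$

If the sources are independent and $Z^2,\dots,Z^p$ are stationary, then $\sigma_jZ$ has the law of $Z$. Only finitely many shifts can be applied to a finite record, and they do not form a group. The next lemma replaces the usual group argument. A *window* is a set of $N$ consecutive integers.

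**Lemma 2.1.** *Let $(\zeta_j)_{j\in\mathbb Z}$ be stationary. Consider a measurable rule that flags at most $\alpha N$ positions in any list of $N$ values, and apply it to $(\zeta_j)_{j\in I}$ for each window $I$. Then, with probability at most $\alpha$, the index $0$ is flagged in every window containing it.*

## 3. Hypothesis testing and confidence zones

Fix $\alpha\in(0,1)$. Let $\hat\kappa(x)\in\mathbb R^q$ and a positive definite $\hat\Sigma(x)$ be Borel functions of $(x_t)_{t\in\mathcal T}$. They define the nominal $p$-value and the Wald zone

$$\pi(x,\theta)=1-\Psi_q\big(m(\hat\kappa(x)-\theta)'\hat\Sigma(x)^{-1}(\hat\kappa(x)-\theta)\big),\qquad \mathcal E_n(\alpha)=\{\theta\in\kappa(\mathcal M):\pi(X,\theta)>\alpha\},$$

where $\Psi_q$ is the $\chi^2_q$ distribution function.

We also need two measures of dependence. List all finitely supported rational sequences as $\omega_1,\omega_2,\dots$, allowing repetitions, so that $\omega_k$ is supported in $[-k,k]$ and has $\ell^1$ norm at most $k$. Put $f_k(z)=\exp(\mathrm i\sum_t\omega_k(t)z_t)$ and

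$$H_1(y)=\sum_{r\ne s}\sum_{k\le K}2^{-k}\,|\operatorname{cov}(f_k(\tau^ty^r),y_{ts})|,$$

$$H_2(y)=\sum_{r\ne s}\sum_{k,l\le K}2^{-k-l}\,|\operatorname{cov}(f_k(\tau^ty^r),f_l(\tau^ty^s))|.$$

The second is a characteristic-function contrast, as in [6, 11], and identifies $\Lambda$ globally. The first will be used only near the truth, where it has root-$n$ precision.

Let $\mathcal W$ be the compact set of $p\times p$ matrices whose rows have norm one. A *candidate* is an invertible $W\in\mathcal W$ with $W^{-1}\in\mathcal M$. Each candidate is examined in four steps.

1. **Unmix, shift and remix.** For $|j|<N$, set
$$Y^{(j)}=\sigma_j(WX),\qquad\pi_j=\pi\big(W^{-1}Y^{(j)},\kappa(W^{-1})\big).$$

2. **Measure the miscalibration.** For each window $I\ni0$, compute
$$d_I=\sup_{0\le u\le1}\big(N^{-1}\#\{j\in I:\pi_j\le u\}-u\big)\ge0.$$
For $j\in I$ and $e=1,2$, compute also the normalized ranks
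$$\pi^{(e)}_{j,I}=N^{-1}\#\{i\in I:H_e(Y^{(i)})\ge H_e(Y^{(j)})\}.$$

3. **Flag** $j$ in $I$ if
$$\pi_j\le\alpha-3d_I\qquad\text{or}\qquad\min\big(\pi^{(1)}_{j,I},\pi^{(2)}_{j,I}\big)\le\min(d_I,\alpha/2). \tag{3.1}$$

4. **Reject** $W$ if $\pi_0\le\alpha$ and $0$ is flagged in every window containing it.

These steps use observed values only. The proposed zone is

$$\mathcal C_n=\{\kappa(W^{-1}):W\text{ is a candidate that is not rejected}\},$$

with the convention $\mathcal C_n=\kappa(\mathcal M)$ if $m<1$.

**Theorem 3.1.** *For any choice of $(\hat\kappa,\hat\Sigma)$, every $n$, and all $\Lambda\in\mathcal M$, $\mu\in\mathbb R^p$ and $G\in\mathcal G$,*

$$\mathrm P_{\Lambda,\mu,G}[\kappa(\Lambda)\in\mathcal C_n]\ge1-\alpha.$$

The zone $\mathcal C_n$ is a projection from dimension $p(p-1)$ to dimension $q$, and projections usually waste degrees of freedom. To show that nothing is lost here, we must control all values of the nuisance parameter simultaneously. Shifting with a slightly wrong $W$ leaks lagged copies of each source into the others, and the estimator has to be insensitive to this.

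Throughout, $J$ is uniform on $\{j:|j|<N\}$ and independent of $Z$. It appears only in the analysis. For a family $B=(B_l)_{|l|<p}$ of $p\times p$ matrices, let

$$Z^B_t=Z_t+m^{-1/2}\sum_{|l|<p}B_lZ_{t+lJ}.$$

**Assumption (B).** The statistics $\hat\kappa$ and $\hat\Sigma$ are unchanged when a constant vector is added to $x$. For all $\Lambda\in\mathcal M$ and $G\in\mathcal G_{\rm reg}$, uniformly over bounded sets of $B$,

$$\sqrt m\,\big(\hat\kappa(\Lambda Z^B)-\kappa(\Lambda)\big)=\dot\kappa\big(\Gamma^{-1}\Delta(Z)+\operatorname{odiag}B_0\big)+o_{\rm P}(1),\qquad\hat\Sigma(\Lambda Z^B)=\Sigma+o_{\rm P}(1). \tag{3.2}$$

Section 4 constructs estimators satisfying Assumption (B), so the next two results require only $G\in\mathcal G_{\rm reg}$.

**Theorem 3.2.** *Let Assumption (B) hold. For all $\Lambda\in\mathcal M$, $\mu\in\mathbb R^p$, $G\in\mathcal G_{\rm reg}$ and $\alpha'\in(0,\alpha)$,*

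$$\mathrm P\big[\mathcal E_n(\alpha)\subset\mathcal C_n\subset\mathcal E_n(\alpha')\big]\to1$$

*under $\mathrm P_{\Lambda,\mu,G}$, and under $\mathrm P^{(n)}_{h_n}$ for bounded $h_n$. In particular, $\sqrt n(\mathcal C_n-\hat\kappa(X))$ converges in probability, in Hausdorff distance, to the efficient ellipsoid*

$$\{u\in\mathbb R^q:u'\Sigma^{-1}u\le\chi^2_{q,1-\alpha}\}.$$

For $\theta_0\in\kappa(\mathcal M)$, let $\phi_n$ be the test that rejects $\mathcal H_0:\kappa(\Lambda)=\theta_0$ when $\theta_0\notin\mathcal C_n$. Let $\beta(\lambda)$ be the probability that a noncentral $\chi^2_q(\lambda)$ variable exceeds $\chi^2_{q,1-\alpha}$, and put $\lambda(h)=(\dot\kappa h)'\Sigma^{-1}\dot\kappa h$.

**Corollary 3.1.** *Let Assumption (B) hold.*

(i) *For every $n$, the test $\phi_n$ has level $\alpha$ over all $(\Lambda,\mu,G)$ with $\kappa(\Lambda)=\theta_0$ and $G\in\mathcal G$.*

(ii) *It is consistent against every fixed alternative with $G\in\mathcal G_{\rm reg}$.*

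(iii) *If $\kappa(\Lambda)=\theta_0$ and $G\in\mathcal G_{\rm reg}$, its power under $\mathrm P^{(n)}_h$ tends to $\beta(\lambda(h))$.*

(iv) *In the setting of (iii), any tests $\phi_n^*$ with $\limsup_n\mathrm E^{(n)}_0\phi_n^*\le\alpha$ satisfy, for each $\lambda>0$,*

$$\inf_{h:\lambda(h)=\lambda}\ \liminf_n\ \mathrm E^{(n)}_h\phi_n^*\le\beta(\lambda).$$

The competitors in (iv) may use $G$ and $\mu$, and need to be valid only asymptotically and at one law. The test $\phi_n$ matches the best of them while keeping its level over all of $\mathcal G$.

## 4. Point estimation

### 4.1. Estimation of scores and information coefficients

For a scalar trajectory $z$, let $\mathbf f(z)\in\mathbb R^{2K}$ collect the real and imaginary parts of $f_1(z),\dots,f_K(z)$. Put $\mathbf f_t=\mathbf f(\tau^tz)$ and $\dot{\mathbf f}_t=(\partial_0\mathbf f)(\tau^tz)$. We estimate the score by penalized score matching [7, 8, 16]:

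$$\hat w=\big(\langle\mathbf f_t\mathbf f_t'\rangle+K^{-1}I_{2K}\big)^{-1}\langle\dot{\mathbf f}_t\rangle,\qquad\hat\varphi_t(z)=\hat w'\mathbf f_t. \tag{4.1}$$

For a $p$-variate trajectory $y$ and $r\ne s$, let

$$T_{rs}(y)=\sqrt m\,\operatorname{cov}(\hat\varphi_t(y^r),y_{ts}),\qquad\hat\gamma_{rs}(y)=T_{rs}\big((I_p+m^{-1/2}e_re_s')y\big)-T_{rs}(y).$$

As in Section 4.2 of [17], the information coefficients are read off from the response of a statistic to a local perturbation. Define $\hat\Gamma(y)$ like $\Gamma$, with $\hat\gamma_{rs}(y)$ in place of $\gamma_{rs}$.

### 4.2. The one-step estimator

Given $x$, let $\check W$ minimize $H_2(Wx)$ over $\mathcal W$. Then let $\tilde W$ minimize $H_1(Wx)+m^{-1/4}|W-\check W|$ over $\mathcal W$. In both cases, take the lexicographically smallest minimizer. With $y=\tilde Wx$, set

$$\hat\Lambda=\tilde W^{-1}\big(I_p+m^{-1/2}\hat\Gamma(y)^{-1}T(y)\big),\qquad\hat\kappa=\kappa(\hat\Lambda),\qquad\hat\Sigma=\dot\kappa(\hat\Lambda)\hat\Gamma(y)^{-1}\dot\kappa(\hat\Lambda)'. \tag{4.2}$$

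If $\tilde W$ is singular, $\hat\Gamma(y)$ is not positive definite, or $\hat\Lambda\notin\mathcal M$, put $\hat\kappa=0$ and $\hat\Sigma=I_q$.

**Theorem 4.1.** *The statistics (4.2) satisfy Assumption (B).*

## 5. Final comments

The allowance of one nonstationary source cannot be increased. Suppose two were allowed, and condition on them. They become deterministic, and deterministic sequences remain independent after any mixing. A valid zone would therefore cover $\kappa(\Lambda A)$ with probability at least $1-\alpha$ whenever $A$ mixes only these two sources and $\Lambda A\in\mathcal M$. No valid zone for $L$ could then shrink to a point.

Validity is uniform over $\mathcal G$, but efficiency is a first-order statement, pointwise in $G$ and for fixed $p$. It requires slightly more than two moments, and (A2) excludes long memory in the sources themselves. We have not optimized the constants in (3.1) or studied the size of $\mathcal C_n$ in moderate samples. Computing $\mathcal C_n$ involves global optimization, and we make no claim about its cost.

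## Appendix A: Technical results

In this appendix, $G\in\mathcal G_{\rm reg}$ and $\mu=0$. Constants $C$ do not depend on $n$. Events defined by quantifying over $W$ or $B$ are projections of Borel sets or complements of these, hence universally measurable.

The process $Z$ is a product of weakly mixing processes. It is therefore weakly mixing, and $\tau^l$ is ergodic for every $l\ne0$; see [23]. By a *trigonometric polynomial* we mean the real part of a finite complex combination of the $f_k$. These functions are dense in $L^2$ of any law on $\mathbb R^{\mathbb Z}$.

Two facts are used repeatedly. First, conditioning on the other sources and using a smooth cutoff extends (A3) to

$$\mathrm E[\varphi_{tr}F(Z)]=\mathrm E[\partial F(Z)/\partial z_{tr}], \tag{A.1}$$

for any $C^1$ function $F$ of finitely many coordinates with $F\in L^2$ and $\partial F/\partial z_{tr}\in L^1$. In particular, $\mathrm E\varphi_{tr}=0$ and $\mathrm E[\varphi_{tr}Z_{ur}]=\delta_{tu}$.

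Second, if a finite family $(v_t)$ is independent of $Z^s$, then

$$\mathrm E\Big|\sum_tv_tZ_{ts}\Big|^2\le\|S_s\|_\infty\,\mathrm E\sum_t|v_t|^2. \tag{A.2}$$

For a trigonometric polynomial $\psi$, put $\gamma_{rs}(\psi)=\sum_k\mathrm E[\partial_k\psi(Z^r)]\,c_s(k)$. The same formula defines $\gamma_{rs}(f_k)$.

**Lemma A.1.**

(i) *The density $S_r^\varphi$ exists, and $|\gamma_{rs}(\psi)-\gamma_{rs}|\le C\|\psi-\varphi_r\|_2$.*

(ii) *$\Gamma$ is positive definite.*

(iii) *If a $p\times p$ matrix $Q$ has no zero row and the components of $QZ$ are pairwise independent processes, then $Q$ is monomial.*

*Proof.* (i) Let $\nu_F$ be the cross-spectral measure with Fourier coefficients $\mathrm E[F(Z^r)\varphi_{kr}]$. It is linear in $F$ and has total variation at most $\|F\|_2\|\varphi_r\|_2$. By (A.1), the coefficients of $\nu_\psi$ are $\mathrm E[\partial_k\psi]$, and only finitely many are nonzero. Hence $\nu_\psi$ is absolutely continuous and $\int S_s\,d\nu_\psi=\gamma_{rs}(\psi)$. Letting $\psi\to\varphi_r$ shows that $\nu_{\varphi_r}$ is absolutely continuous, and the total variation bound gives the inequality.

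(ii) The cross-spectral density of $(\varphi_{tr})$ and $(Z_{tr})$ equals one, so $S_r^\varphi S_r\ge1$ almost everywhere. By the Cauchy–Schwarz inequality,

$$\gamma_{rs}\gamma_{sr}\ge\Big(\int(S_r^\varphi S_r\,S_s^\varphi S_s)^{1/2}\Big)^2\ge1.$$

Equality throughout forces $S_r^\varphi S_r=S_s^\varphi S_s=1$ and $S_r\propto S_s$.

Suppose that $S_r^\varphi S_r=1$, and let $S_{r,k}$ be the Fejér means of $S_r$. By dominated convergence,

$$\Big\|\sum_{|t|<k}(1-|t|/k)\,c_r(t)\varphi_{tr}-Z_{0r}\Big\|_2^2=\int(S_{r,k}-S_r)^2S_r^\varphi\to0.$$

Thus $\mathrm E[Z_{ur}F]=\sum_tc_r(t-u)\mathrm E[\partial_tF]$ for $F=\exp(\mathrm i\sum_t\omega(t)Z_{tr})$, with $\omega$ finitely supported. This is the differential equation of a Gaussian characteristic function, so $Z^r$ is Gaussian. Equality would therefore contradict (A4). Hence $\gamma_{rs}\gamma_{sr}>1$, and each $2\times2$ block of $\Gamma$ is positive definite.

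(iii) Let $C_k=\operatorname{diag}(c_1(k),\dots,c_p(k))$. Every $QC_kQ'$ is diagonal. Hence $O=(QC_0Q')^{-1/2}QC_0^{1/2}$ is orthogonal, and every $QC_kC_0^{-1}Q^{-1}$ is diagonal.

Suppose a row of $Q$ has nonzero entries in columns $a\ne b$. The second property gives $S_a\propto S_b$. The first shows that columns $a$ and $b$ each contain another nonzero entry. The Darmois–Skitovich theorem [18] states that, if two linear forms in independent variables are independent, then every variable entering both is normal. Apply it to the variables $\sum_t\omega(t)Z_{tr}$, $r=1,\dots,p$. It shows that $Z^a$ and $Z^b$ are Gaussian, contrary to (A4). ∎

**Lemma A.2.** *For square-integrable $F_1(Z),F_2(Z)$ and any integer $l\ne0$,*

$$\big\langle F_1(\tau^tZ)\,F_2(\tau^{t+lJ}Z)\big\rangle\to\mathrm EF_1\,\mathrm EF_2\quad\text{in }L^1.$$

*Proof.* By bilinearity and the Cauchy–Schwarz inequality, we may take $F_1,F_2$ real and bounded. By the ergodic theorem, we may take $\mathrm EF_2=0$. Write $u_t=F_1(\tau^tZ)$ and $v_t=F_2(\tau^tZ)$.

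Cutting $\{1,\dots,m\}$ into blocks of fixed length $k$ bounds the $L^2$ norm of the average by

$$\Big\|k^{-1}\sum_{t=1}^ku_tv_{t+lJ}\Big\|_2+O(k/m).$$

By ergodicity of $\tau^l$, the square of the first term tends to $k^{-2}\sum_{t,t'\le k}\mathrm E[u_tu_{t'}]\,\mathrm E[v_tv_{t'}]$. By weak mixing, this tends to zero as $k\to\infty$. ∎

For $a\ne b$, let $D_{ab}=n^{-1/2}\sum_{t\in\mathcal O}z_{tb}\,\partial/\partial z_{ta}$. For $v\in\mathbb R^{p(p-1)}$, let $D_v=\sum_{a\ne b}v_{ab}D_{ab}$.

**Lemma A.3.** *There are smooth functions $V=V_n$ of $(z_t)_{t\in\mathcal T}$, with first derivatives of at most linear growth, such that for every $v$:*

(i) *$V(Z)-\Delta(Z)\to0$ in $L^2$;*

(ii) *$D_vV(Z)\to\Gamma v$ and $D_v(V\circ\sigma_J)(Z)\to0$ in $L^1$;*

(iii) *$\mathrm E[D_vF]-\mathrm E[v'V\,F]\to0$, uniformly over $C^1$ functions $F$ of $(z_t)_{t\in\mathcal O}$ with $|F|\le1$ and derivatives of at most linear growth.*

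*Proof.* For fixed trigonometric polynomials $\psi_r$, let

$$V^\psi_{rs}(z)=m^{-1/2}\sum_{t=1}^m\psi_r(\tau^tz^r)z_{ts}.$$

By (A.2), $\|V^\psi_{rs}-\Delta_{rs}\|_2\le C\|\psi_r-\varphi_r\|_2$. Moreover,

$$\sqrt{n/m}\;D_{ab}V^\psi_{rs}=\delta_{ar}\sum_k\big\langle\partial_k\psi_r(\tau^tZ^r)Z_{t+k,b}\,Z_{ts}\big\rangle+\delta_{as}\big\langle\psi_r(\tau^tZ^r)\,Z_{tb}\big\rangle.$$

By the ergodic theorem, this tends in $L^1$ to $\delta_{ar}\delta_{bs}\gamma_{rs}(\psi_r)+\delta_{as}\delta_{br}\mathrm E[\psi_rZ_{0r}]$. As $\psi_r\to\varphi_r$, this limit tends to the corresponding entry of $\Gamma$.

For $V^\psi_{rs}\circ\sigma_J$ we obtain, up to a common time translation, the same two averages with their last factors lagged by $(s-r)J$. These factors are centered, so Lemma A.2 gives the limit zero. Letting $\psi_r\to\varphi_r$ slowly enough with $n$ proves (i) and (ii).

Finally, (A.1) gives $\mathrm E[D_{ab}F]=\mathrm E[F\,n^{-1/2}\sum_{t\in\mathcal O}\varphi_{ta}Z_{tb}]$. By (A.2) and $m/n\to1$, the normalized sum is $\Delta_{ab}+o_{L^2}(1)$. This proves (iii). ∎

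**Lemma A.4.** *The vector $\Delta(Z)$ converges in law to $\mathcal N(0,\Gamma)$. Moreover, let*

$$\pi_j^*=1-\Psi_q\big(|\Sigma^{-1/2}\dot\kappa\,\Gamma^{-1}\Delta(\sigma_jZ)|^2\big),$$

*and define $d_I^*$ from the $\pi_j^*$ as $d_I$ is defined from the $\pi_j$. Then $\max_{I\ni0}d_I^*=o_{\rm P}(1)$.*

*Proof.* We use the characteristic-function form of Stein's method [21]. Fix $u,v$ and put

$$\chi_j(x)=\mathrm E\exp\big(\mathrm ix\,v'V(Z)+\mathrm i\,u'V(\sigma_jZ)\big),\qquad 0\le x\le1.$$

Differentiate in $x$, and apply Lemma A.3(iii) and then (ii). This gives

$$\sup_x\Big|\frac{d}{dx}\chi_j(x)+x\,v'\Gamma v\,\chi_j(x)\Big|\le\epsilon_{n,j},\qquad\text{where }\mathrm E\,\epsilon_{n,J}\to0.$$

Hence $|\chi_j(1)-e^{-v'\Gamma v/2}\chi_j(0)|\le\epsilon_{n,j}$. Taking $u=0$ proves asymptotic normality. Taking $u=-v$ shows that the autocovariances $\varrho_n(j)$ of the stationary sequence $j\mapsto\exp(\mathrm iv'\Delta(\sigma_jZ))$ satisfy

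$$N^{-1}\sum_{|j|<N}|\varrho_n(j)|\to0.$$

Fix $\eta\in(0,1)$ and a block of $\lceil\eta N\rceil$ consecutive indices. The empirical characteristic function of the $\Delta(\sigma_jZ)$ over this block has vanishing variance at each $v$. Their empirical law therefore converges weakly, in probability, to $\mathcal N(0,\Gamma)$. By continuous mapping, the empirical distribution function of the $\pi_j^*$ over the block converges uniformly, in probability, to the uniform one.

Cover $\{|j|<N\}$ by at most $2/\eta+1$ disjoint such blocks. Every window containing $0$ consists of full blocks and at most $2\lceil\eta N\rceil$ other indices. Hence $\max_Id_I^*\le2\eta+o_{\rm P}(1)$, and $\eta$ is arbitrary. ∎

Let $\mathcal W_0$ be the finite set of $W\in\mathcal W$ for which $W\Lambda$ is monomial. For $W_0\in\mathcal W_0$, the process $W_0X$ also satisfies Assumption (A). When working near $W_0$, we may therefore *relabel* the model so that $\Lambda=W_0^{-1}$ and $Z=W_0X$.

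**Lemma A.5.**

(i) *For $e=1,2$ and arrays $y,\xi$ indexed by $\mathcal T$,*
$$|H_e(y+\xi)-H_e(y)|\le Cm^{-1/2}|\xi|\,(1+m^{-1/2}|y|).$$

(ii) *Uniformly on $\mathcal W$ and in probability, $H_2(WX)\to H_\infty(W)$ and $H_2(\sigma_J(WX))\to0$. The function $H_\infty$ is continuous and vanishes exactly on $\mathcal W_0$.*

(iii) *For $W_0\in\mathcal W_0$, both $H_1(W_0X)$ and $H_1(\sigma_J(W_0X))$ have expectation at most $Cm^{-1/2}$. There are $c_0,\rho>0$ such that, with probability tending to one, all $W\in\mathcal W$ with $|W-W_0|\le\rho$ satisfy*

$$H_1(WX)\ge2c_0|W-W_0|-H_1(W_0X),$$

$$H_1(\sigma_J(WX))\le c_0|W-W_0|+H_1(\sigma_J(W_0X)).$$

*Proof.* (i) Minkowski's inequality gives

$$\big\langle|f_k(\tau^t(y+\xi)^r)-f_k(\tau^ty^r)|^2\big\rangle^{1/2}\le km^{-1/2}|\xi|.$$

Apply the Cauchy–Schwarz inequality and sum against the weights.

(ii) For fixed $W$, each term of $H_2(WX)$ converges by the ergodic theorem. Each term of $H_2(\sigma_J(WX))$ tends to zero by Lemma A.2 and stationarity. The weights are summable, and (i) makes both convergences uniform in $W$. The limit $H_\infty$ is a uniformly convergent sum of continuous functions. It vanishes exactly when the components of $WX$ are pairwise independent, so Lemma A.1(iii) applies.

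(iii) Relabel so that $W_0X=Z$. The process $U=\sigma_JZ$ has the law of $Z$ and is independent of $J$. The expectation bounds follow from (A.2).

Write $W=(I_p+M)W_0$. Since all rows have norm one, $|M_{rr}|\le\sum_{s\ne r}|M_{rs}|$ when $|M|<1$. Thus $|W-W_0|$, $|M|$ and $|\operatorname{odiag}M|$ are comparable. Both $WX$ and $\sigma_J(WX)$ have the form $y+\xi$, with respectively

$$y=Z,\quad\xi_{ta}=\sum_bM_{ab}Z_{tb};\qquad\qquad y=U,\quad\xi_{ta}=\sum_bM_{ab}U_{t+(a-b)J,\,b}. \tag{A.3}$$

The $(r,s,k)$ covariance in $H_1(y+\xi)$ is the sum of its value at $y$, the linear term

$$\operatorname{cov}\Big(\sum_u\partial_uf_k(\tau^ty^r)\xi_{t+u,r},\,y_{ts}\Big)+\operatorname{cov}\big(f_k(\tau^ty^r),\xi_{ts}\big), \tag{A.4}$$

and a remainder. With probability tending to one, $n^{-1}\sum_{t\in\mathcal O}|Z_t|^{2+\delta}\le C$. On this event, (A.4) is at most $Ck|M|$ in modulus. By $|e^{\mathrm ix}-1-\mathrm ix|\le2|x|^{1+\delta}$ and Hölder's inequality, the remainder is at most $Ck^2|M|^{1+\delta}$.

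In the first case of (A.3), the coefficients of the linear form (A.4) converge in probability to those of

$$M_{rs}\gamma_{rs}(f_k)+M_{sr}\mathrm E[f_k(Z^r)Z_{0r}].$$

If all these forms vanish, approximating $\varphi_r$ by trigonometric polynomials gives $\Gamma\operatorname{odiag}M=0$, so $\operatorname{odiag}M=0$. Finitely many of them therefore define a norm on the off-diagonal matrices. With probability tending to one, the weighted sum of the moduli of (A.4) is thus at least $3c_0|W-W_0|$, for some $c_0>0$.

In the second case, every coefficient of (A.4) tends to zero in probability. For $M_{ab}$ with $a\ne b$, this follows from Lemma A.2 applied to $(U,J)$. For $M_{aa}$, it follows from the ergodic theorem and independence of the sources. The weighted sum is therefore $o_{\rm P}(1)|M|$.

Choose $\rho$ so small that the weighted remainders are at most $c_0|W-W_0|/2$. Both inequalities follow. ∎

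## Appendix B: Proofs

### B.1. Proof of Proposition 2.1

In view of Lemmas A.1 and A.4, only the expansion remains to be proved. We may take $\Lambda=I_p$ and $\mu=0$. For a compactly supported $C^1$ function $F$ on $\mathbb R^{p(p-1)}$, let $\mathrm P[F]$ be the measure with density $F(V)$ with respect to $\mathrm P_0^{(n)}$. Put

$$F^h(x)=F(x-\Gamma h)\exp(h'x-h'\Gamma h/2).$$

Since $\Gamma$ is symmetric, $(F^h)^{k}=F^{h+k}$.

Let $v$ have a single nonzero entry. The maps $\Phi_u=I_p+n^{-1/2}uv$, $u\in\mathbb R$, form the flow of $D_v$. The functions $F_u=F^{uv}$ satisfy

$$\frac{\partial}{\partial u}F_u(x)=v'x\,F_u(x)-(\Gamma v)'\nabla F_u(x).$$

Take a compactly supported $C^1$ function $g$ of $(z_t)_{t\in\mathcal O}$ with $|g|\le1$, and set $g_u=g\circ\Phi_{1-u}$. Lemma A.3(iii), applied to $F_u(V)g_u$, and Lemma A.3(ii) give

$$\begin{aligned}\frac d{du}\mathrm E[F_u(V)g_u]&=\mathrm E\Big[g_u\,\frac{\partial F_u}{\partial u}(V)-F_u(V)D_vg_u\Big]\\&=\mathrm E\big[g_u\nabla F_u(V)'(D_vV-\Gamma v)\big]+o(1)=o(1).\end{aligned}$$

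This is uniform in $g$, in $u\in[0,1]$, in bounded $v$, and over $C^1$-bounded families of $F$ with a common compact support. Integrating in $u$ shows that the image of $\mathrm P[F]$ under $\Phi_1$ is within $o(1)$ of $\mathrm P[F^v]$ in total variation.

Apply this to each factor of $A_n(h_n)$ in turn. For $0\le F\le1$, we obtain

$$\mathrm E\,\big|d\mathrm P^{(n)}_{h_n}/d\mathrm P^{(n)}_0-F^{h_n}(V)\big|\le\big\|\mathrm P^{(n)}_{h_n}-\mathrm P[F^{h_n}]\big\|\le\mathrm E[1-F(V)]+o(1).$$

The sequence $V=\Delta+o_{\rm P}(1)$ is tight. Taking $F=1$ on arbitrarily large balls proves the expansion. ∎

### B.2. Proofs of Lemma 2.1 and Theorem 3.1

Let $\Omega_j$ be the event that $j$ is flagged in every window containing it. By stationarity, its probability does not depend on $j$. Looking at the single window $\{1,\dots,N\}$ gives $\sum_{j=1}^N\mathbf 1_{\Omega_j}\le\alpha N$. Taking expectations proves Lemma 2.1.

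Next we count the indices flagged by (3.1) in a window. For any $u\ge0$, at most $uN$ indices satisfy $\pi^{(e)}_{j,I}\le u$, with or without ties. The second condition in (3.1) therefore flags at most $2N\min(d_I,\alpha/2)$ indices. If $3d_I>\alpha$, the first condition flags none. Otherwise it flags at most $N(\alpha-2d_I)$, by the definition of $d_I$. In both cases the total is at most $\alpha N$.

Choose $W\in\mathcal W$ such that $W\Lambda$ is monomial and places the nonstationary source, if any, first. Then $W$ is a candidate, $\kappa(W^{-1})=\kappa(\Lambda)$, and the law of $WX$ is invariant under $\sigma_1$. The sequence

$$\zeta_j=\big(\pi_j,H_1(Y^{(j)}),H_2(Y^{(j)})\big),$$

defined for all $j\in\mathbb Z$ from the full trajectory, is therefore stationary. By Lemma 2.1, $W$ is rejected with probability at most $\alpha$. ∎

### B.3. Proofs of Theorem 3.2 and Corollary 3.1

*Proof of Theorem 3.2.* Adding a constant to a trajectory multiplies each $f_k$ by a number of modulus one. Hence $H_1$ and $H_2$ are translation invariant, and we may take $\mu=0$. Since $\pi_0=\pi(X,\kappa(W^{-1}))$, the inclusion $\mathcal E_n(\alpha)\subset\mathcal C_n$ always holds.

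Put $\epsilon=(\alpha-\alpha')/3$. We claim that, with probability tending to one,

$$\min\big(d_I,\pi^{(1)}_{0,I},\pi^{(2)}_{0,I}\big)\le\epsilon\quad\text{for all candidates }W\text{ and all windows }I\ni0. \tag{B.1}$$

This implies $\mathcal C_n\subset\mathcal E_n(\alpha')$. Indeed, take a candidate with $\pi_0\le\alpha'$ and a window $I\ni0$. If $d_I\le\epsilon$, the first condition in (3.1) holds at $j=0$. If $d_I>\epsilon$, then $\min(d_I,\alpha/2)\ge\epsilon$, and (B.1) gives the second condition. The candidate is therefore rejected.

To prove (B.1), we use the following consequence of Markov's inequality. For any events $\Omega(j)$ determined by $Z$ and any $\eta>0$,

$$\mathrm P\Big[\max_{I\ni0}\#\{j\in I:\Omega(j)\text{ occurs}\}>\eta N\Big]\le2\,\mathrm P[\Omega(J)]/\eta. \tag{B.2}$$

Fix $R>0$ and divide the candidates into three ranges according to their distance from $\mathcal W_0$.

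*Distance at least $\rho$.* Let $\Omega(j)$ be the event that $H_2(\sigma_j(WX))\ge H_2(WX)$ for some $W$ in this range. Since $H_\infty$ is bounded away from zero there, Lemma A.5(ii) gives $\mathrm P[\Omega(J)]\to0$. By (B.2), with probability tending to one, $\pi^{(2)}_{0,I}\le\epsilon$ for all these $W$ and all $I$.

*Distance between $Rm^{-1/2}$ and $\rho$.* Define $\Omega(j)$ in the same way with $H_1$. On the event of Lemma A.5(iii), $\Omega(J)$ implies

$$H_1(W_0X)+H_1(\sigma_J(W_0X))\ge c_0Rm^{-1/2}\quad\text{for some }W_0\in\mathcal W_0.$$

Hence $\mathrm P[\Omega(J)]\le C/R+o(1)$. By (B.2), $\pi^{(1)}_{0,I}\le\epsilon$ for all these $W$ and all $I$, except with probability at most $C/(R\epsilon)+o(1)$.

*Distance at most $Rm^{-1/2}$.* Fix $W_0\in\mathcal W_0$ and relabel so that $\Lambda=W_0^{-1}$. Write $W=(I_p+M)W_0$, $A=(I_p+M)^{-1}$ and $U=\sigma_JZ$.

In the second formula of (A.3), the only terms without a lag are diagonal. Therefore $W^{-1}Y^{(J)}=\Lambda U^B$, where $B$ is bounded and

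$$\operatorname{odiag}B_0=\sqrt m\,\operatorname{odiag}A+O(m^{-1/2}).$$

Since $W^{-1}=\Lambda A$, (2.1) gives

$$\sqrt m\,(\kappa(W^{-1})-\kappa(\Lambda))=\dot\kappa\operatorname{odiag}B_0+o(1).$$

The pair $(U,J)$ has the law of $(Z,J)$, so (3.2) applies to it. Subtracting the last display from (3.2), we find that, uniformly over this range,

$$\sqrt m\,\big(\hat\kappa(W^{-1}Y^{(J)})-\kappa(W^{-1})\big)=\dot\kappa\,\Gamma^{-1}\Delta(\sigma_JZ)+o_{\rm P}(1).$$

The leading term does not depend on $W$. Together with the convergence of $\hat\Sigma$, this gives $\sup_W|\pi_J-\pi_J^*|=o_{\rm P}(1)$.

Apply (B.2) to the events $\{\sup_W|\pi_j-\pi_j^*|>\epsilon/3\}$, with $\eta=\epsilon/3$. With probability tending to one, $d_I\le d_I^*+2\epsilon/3$ for all these $W$ and all $I$. Lemma A.4 then gives $d_I\le\epsilon$.

Altogether, the probability that (B.1) fails has limit superior at most $C/(R\epsilon)$. Since $R$ is arbitrary, (B.1) is proved.

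Proposition 2.1 and Le Cam's first lemma [22, Chapter 6] show that $\mathrm P^{(n)}_{h_n}$ is contiguous to $\mathrm P^{(n)}_0$, so the conclusion extends to local alternatives. The Hausdorff convergence follows by letting $\alpha'\uparrow\alpha$, since $\hat\kappa$ and $\hat\Sigma$ are consistent and $\kappa(\mathcal M)$ is open. ∎

*Proof of Corollary 3.1.* Part (i) is Theorem 3.1. By Theorem 3.2, the rejection probability lies between $\mathrm P[\pi(X,\theta_0)\le\alpha']-o(1)$ and $\mathrm P[\pi(X,\theta_0)\le\alpha]$. Under a fixed alternative, $\pi(X,\theta_0)\to0$ in probability, which gives (ii). Under $\mathrm P_h^{(n)}$, (3.2) with $B=0$ and Le Cam's third lemma give $\sqrt m(\hat\kappa-\theta_0)\to\mathcal N(\dot\kappa h,\Sigma)$ in law. Letting $\alpha'\uparrow\alpha$ gives (iii).

For (iv), restrict to $h=\Gamma^{-1}\dot\kappa'\Sigma^{-1/2}u$ with $|u|^2=\lambda$, so that $\lambda(h)=h'\Gamma h=\lambda$. Along a subsequence, $(\phi_n^*,\Sigma^{-1/2}\dot\kappa\Gamma^{-1}\Delta)$ converges in law under the null to some $(\phi,\zeta)$, where $\zeta\sim\mathcal N(0,I_q)$ and $\mathrm E\phi\le\alpha$. By the third lemma, the power at $h$ tends to $\mathrm E[\phi\exp(u'\zeta-\lambda/2)]$. The average of the exponential over the sphere $|u|^2=\lambda$ is increasing in $|\zeta|$. The Neyman–Pearson lemma therefore bounds the average limiting power by $\beta(\lambda)$. ∎

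### B.4. Proof of Theorem 4.1

Adding a constant to $z$ multiplies all the $\mathbf f_t$ and $\dot{\mathbf f}_t$ by one orthogonal matrix, and so leaves $\hat\varphi_t$ unchanged. The statistics (4.2) are therefore translation invariant. Below, $\ell$ denotes any quantity bounded by $CK^C$, and $\mathrm d$ denotes the differential with respect to an array indexed by $\mathcal T$.

*Step 1: Smoothness.* The inverse in (4.1) has norm at most $K$. The entries of $\mathbf f_t\mathbf f_t'$ and $\dot{\mathbf f}_t$ involve only coordinates within distance $K$ of $t$, and their derivatives of order at most two are bounded by $\ell$. Consequently,

$$|\hat w|\le\ell,\qquad|\partial_t\hat w|\le\ell/m,\qquad|\mathrm d\hat w[\xi]|\le\ell m^{-1/2}|\xi|,\qquad|\mathrm d^2\hat w[\xi,\xi]|\le\ell|\xi|^2/m.$$

The product rule then yields

$$\sum_{t=1}^m|\mathrm d\hat\varphi_t[\xi]|^2+\sum_{t=1}^m|\mathrm d^2\hat\varphi_t[\xi,\xi]|\le\ell|\xi|^2, \tag{B.3}$$

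$$|\mathrm d^2T_{rs}(y)[\xi,\xi]|\le\ell m^{-1/2}\big(1+\max_{t\in\mathcal T}|y_{ts}|\big)|\xi|^2. \tag{B.4}$$

By (A2) and a union bound, $\max_{t\in\mathcal T}|Z_t|\le m^{1/2-\delta/8}$ with probability tending to one.

*Step 2: Consistency of the scores.* The vector $\hat w$ minimizes

$$\mathcal Q(w)=\big\langle(w'\mathbf f_t)^2-2w'\dot{\mathbf f}_t\big\rangle+|w|^2/K.$$

As in Stein's unbiased risk estimate [20], we apply (A.1) to the fitted values $\hat\varphi_t=\hat\varphi_t(Z^r)$. This gives $\mathrm E[\varphi_{tr}\hat\varphi_t]=\mathrm E[\hat w'\dot{\mathbf f}_t]+O(\ell/m)$. For any fixed trigonometric polynomial $\psi=w'\mathbf f$, it follows that

$$\begin{aligned}\mathrm E\langle(\hat\varphi_t-\varphi_{tr})^2\rangle&\le\mathrm E\mathcal Q(\hat w)+\|\varphi_r\|_2^2+o(1)\\&\le\mathrm E\mathcal Q(w)+\|\varphi_r\|_2^2+o(1)=\|\psi-\varphi_r\|_2^2+o(1).\end{aligned}$$

The left side thus tends to zero. Also, $\langle\varphi_{tr}\rangle\to0$ in $L^2$ by the ergodic theorem. Since $T_{rs}(Z)=m^{-1/2}\sum_t(\hat\varphi_t-\langle\hat\varphi_t\rangle)Z_{ts}$, inequality (A.2) gives

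$$T(Z)=\Delta(Z)+o_{L^2}(1). \tag{B.5}$$

*Step 3: Slopes.* Fix $a,b\in\{1,\dots,p\}$ and $|l|<p$. Let $\xi$ have the single nonzero component $\xi_{ta}=m^{-1/2}Z_{t+lJ,b}$, $t\in\mathcal T$. We show that, in probability,

$$\mathrm dT_{rs}(Z)[\xi]\to\delta_{l0}\,(\delta_{ar}\delta_{bs}\gamma_{rs}+\delta_{as}\delta_{br}). \tag{B.6}$$

If $a\notin\{r,s\}$, the differential is zero.

If $a=s$, Step 2 shows that it equals $\operatorname{cov}(\varphi_{tr},Z_{t+lJ,b})+o_{\rm P}(1)$. The ergodic theorem applies when $l=0$, and Lemma A.2 applies otherwise.

If $a=r$ and $b\ne s$, the variables $\mathrm d\hat\varphi_t[\xi^r]$ are independent of $Z^s$. By (A.2) and (B.3), the differential has second moment at most $\ell/m$.

It remains to treat $a=r$, $b=s$. Choose a trigonometric polynomial $\psi_r$ with $\|\psi_r-\varphi_r\|_2\le\eta$, and let $F=T_{rs}-V^\psi_{rs}$. By (B.5), $\|F\|_2\le C\eta+o(1)$.

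Given $(J,Z^s)$, the direction $\xi$ is constant. Denote differentiation along it by a dot. The event

$$\Omega=\Big\{|\xi|^2\le K,\ \max_{t\in\mathcal T}|Z_{ts}|\le m^{1/2-\delta/8}\Big\}$$

depends only on $(J,Z^s)$ and has probability tending to one. On $\Omega$, (B.4) and its analogue for $V^\psi_{rs}$ bound $|\ddot F|$ by a deterministic $o(1)$. The variable $\zeta=\sum_{t\in\mathcal T}\varphi_{tr}\xi_{tr}$ satisfies $\|\zeta\|_2\le C$, by (A.2).

Apply (A.1), conditionally on $(J,Z^s)$, to $F\tanh\dot F$. This gives

$$\mathrm E[\mathbf 1_\Omega\dot F\tanh\dot F]=\mathrm E[\mathbf 1_\Omega\zeta F\tanh\dot F]-\mathrm E[\mathbf 1_\Omega F\ddot F/\cosh^2\dot F]\le C\eta+o(1).$$

On the other hand, the ergodic theorem and Lemma A.2 give

$$\dot V^\psi_{rs}=\sum_k\big\langle\partial_k\psi_r(\tau^tZ^r)Z_{ts}Z_{t+k+lJ,s}\big\rangle\to\delta_{l0}\gamma_{rs}(\psi_r).$$

Letting $\eta\to0$ and using Lemma A.1(i) completes the proof of (B.6).

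*Step 4: Uniform linearity.* The array $Z^B-Z$ is a linear combination of the finitely many directions of Step 3, with the entries of $B$ as coefficients. Each direction has norm $O_{\rm P}(1)$. Taylor's formula and (B.4)–(B.6) give, uniformly over bounded $B$,

$$T(Z^B)=\Delta(Z)+\Gamma\operatorname{odiag}B_0+o_{\rm P}(1). \tag{B.7}$$

For any matrix $M$,

$$(I_p+m^{-1/2}M)Z^B=Z^{\bar B},\qquad\bar B_l=B_l+\delta_{l0}M+m^{-1/2}MB_l. \tag{B.8}$$

Taking $M=e_re_s'$ shows that $\hat\Gamma(Z^B)=\Gamma+o_{\rm P}(1)$, with the same uniformity.

*Step 5: The preliminary estimator.* Let $x=\Lambda Z^B$ and $X=\Lambda Z$. All the following bounds are uniform over bounded $B$. Since $|x-X|=O_{\rm P}(1)$, Lemma A.5(i) gives

$$\sup_{W\in\mathcal W}|H_e(Wx)-H_e(WX)|=O_{\rm P}(m^{-1/2}),\qquad e=1,2.$$

By Lemma A.5(ii), $|\check W-W_0|=o_{\rm P}(1)$, where $W_0$ is a point of $\mathcal W_0$ nearest to $\check W$. The definition of $\tilde W$ gives

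$$H_1(\tilde Wx)+m^{-1/4}|\tilde W-\check W|\le O_{\rm P}(m^{-1/2})+m^{-1/4}|W_0-\check W|.$$

Dropping the first term shows that $|\tilde W-W_0|=o_{\rm P}(1)$. Lemma A.5(iii) and the triangle inequality then yield

$$2c_0|\tilde W-W_0|\le O_{\rm P}(m^{-1/2})+m^{-1/4}|\tilde W-W_0|.$$

Hence $\tilde W-W_0=O_{\rm P}(m^{-1/2})$.

*Step 6: The one-step correction.* We first check that (3.2) is unaffected by relabeling. Replace $(\Lambda,Z,B)$ by $(\Lambda Q^{-1},QZ,QBQ^{-1})$, with $Q$ monomial, and let $\mathcal R$ be the linear map $h\mapsto QhQ^{-1}$. The data $x$ do not change. The quantities $\dot\kappa$, $\Delta$, $\Gamma$ and $\operatorname{odiag}B_0$ become

$$\dot\kappa\mathcal R^{-1},\qquad(\mathcal R')^{-1}\Delta,\qquad(\mathcal R')^{-1}\Gamma\mathcal R^{-1},\qquad\mathcal R\operatorname{odiag}B_0.$$

The right sides in (3.2) therefore do not change either. Since $\mathcal W_0$ is finite, we may treat each value of $W_0$ separately and assume that $W_0=\Lambda^{-1}$.

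Then $\tilde W\Lambda=I_p+m^{-1/2}M$ with $M=O_{\rm P}(1)$. By (B.7) and (B.8), $y=\tilde Wx$ satisfies

$$T(y)=\Delta(Z)+\Gamma\operatorname{odiag}(B_0+M)+o_{\rm P}(1),\qquad\hat\Gamma(y)=\Gamma+o_{\rm P}(1).$$

Substituting in (4.2) gives

$$\hat\Lambda=\Lambda\Big(I_p+m^{-1/2}\big[\Gamma^{-1}\Delta(Z)+\operatorname{odiag}B_0-(M-\operatorname{odiag}M)+o_{\rm P}(1)\big]\Big).$$

The diagonal matrix $M-\operatorname{odiag}M$ does not contribute to (2.1), which proves the first part of (3.2). The second part follows from the continuity of $\dot\kappa$. ∎
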